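# Local Convergence of Primal–Dual Splitting under Partial Smoothness: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liang, Fadili and Peyré described the behaviour of Primal–Dual (PD) splitting near a non-degenerate limit at which the non-smooth terms are partly smooth. We give a short, self-contained proof of their theorem, using no Riemannian calculus, no averaged operators and no imported identification result. We assume that the iterates converge, that the smooth terms are twice differentiable at the limit, that the extrapolation parameter lies in $]0,1]$, and that the step-sizes obey a bound weaker than theirs. The iterates then either converge linearly at the rate predicted by the linearization, or converge sub-linearly along its fixed subspace. The first case holds when the non-smooth terms are locally polyhedral and the smooth terms locally quadratic. Counterexamples show that each hypothesis added to the original statement is needed.**

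## I. Introduction

We are concerned with the convex problem

$$\min_{x\in\mathbb{R}^n} R(x)+F(x)+(J\,\square\, G)(Lx), \tag{1}$$

in which $\square$ is the infimal convolution and $L:\mathbb{R}^n\to\mathbb{R}^m$ is linear. All four functions are proper, convex and lower semi-continuous (lsc). The gradient $\nabla F$ is $1/\beta_F$-Lipschitz, and $G$ is $\beta_G$-strongly convex, so that $\nabla G^*$ is $1/\beta_G$-Lipschitz. We allow $\beta_F$ or $\beta_G$ to be $+\infty$. The associated saddle point problem is

$$\min_{x\in\mathbb{R}^n}\max_{v\in\mathbb{R}^m} R(x)+F(x)+\langle Lx,v\rangle-J^*(v)-G^*(v). \tag{2}$$

Given $\tau,\sigma>0$ and $\theta\in[0,1]$, the PD method [3]–[5] iterates

$$\left\lfloor\begin{aligned} x_{k+1}&=\mathrm{prox}_{\tau R}\big(x_k-\tau L^*v_k-\tau\nabla F(x_k)\big),\\ \bar x_{k+1}&=(1+\theta)x_{k+1}-\theta x_k,\\ v_{k+1}&=\mathrm{prox}_{\sigma J^*}\big(v_k+\sigma L\bar x_{k+1}-\sigma\nabla G^*(v_k)\big),\end{aligned}\right. \tag{3}$$

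where $\mathrm{prox}_f(y)$ is the minimizer of $f+\frac12\|\cdot-y\|^2$. Set $\kappa=\sqrt{\tau\sigma}\,\|L\|$. If (2) has a saddle point, the iterates converge to one provided that $\theta=1$ and

$$2\min\{\beta_F,\beta_G\}\min\{\tfrac1\tau,\tfrac1\sigma\}(1-\kappa)>1. \tag{4}$$

Our local analysis needs only

$$\tau<2\beta_F,\qquad \sigma<2\beta_G,\qquad \big(2-\tfrac{\tau}{\beta_F}\big)\big(2-\tfrac{\sigma}{\beta_G}\big)>(1+2\theta)\kappa^2. \tag{5}$$

This is weaker than (4), which makes each of the two factors larger than $2\kappa$. For $F=G^*=0$ it is the bound that appears in [6].

**Earlier work.** The local convergence theorem is stated by Liang, Fadili and Peyré in [1, Theorem III.1] and developed in [2]. That analysis rests on the identification theorem of Hare and Lewis [8], on Riemannian expansions along the active manifolds, and on averagedness of (3) in a renormed space. Other routes to identification go through constant-rank maps [9] or partly smooth operators [10]. Smoothness of the proximity operator is obtained in [11], [12] from sensitivity theory and second-order variational analysis. For conic and semidefinite programs, linear convergence under strict complementarity is proved in [13], [14], with a sharp spectral rate in [14].

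**Contribution.** We replace this machinery with three short lemmas, all proved below. One monotonicity inequality gives identification, after which an ordinary Taylor expansion linearizes the proximity operator (Lemma II.3). One scalar quadratic locates the spectrum of the linearized iteration (Lemma III.2). One invariant cone gives the rate (Lemma III.3). The argument covers every convergent run with $\theta\in]0,1]$ and (5), whereas the general analysis of [2] takes $\theta=1$ and (4).

The statement printed in [1] is false word for word, and we add three hypotheses:

- $F$ and $G^*$ are twice differentiable at the limit;
- $\theta>0$ and (5) holds;
- for the polyhedral claim only, $F$ and $G^*$ are locally quadratic.

The first two are weaker than the standing assumptions of [2]. Section IV shows that deleting any of them makes the theorem false, whatever matrix is chosen in it. With them, we prove every conclusion of [1, Theorem III.1]. That theorem asserts the existence of a matrix, and Section IV also shows that this matrix cannot always be the natural linearization.

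## II. Partly Smooth Functions and Finite Identification

We write $\mathrm{ri}(C)$ for the relative interior of a convex set $C$, $\mathrm{par}(C)$ for the span of $C-C$, and $P_T$ for the orthogonal projector onto a subspace $T$. The following notion is due to Lewis [7].

**Definition II.1.** A proper convex lsc function $f$ with $\partial f(\bar x)\ne\emptyset$ is *partly smooth* at $\bar x$ relative to a set $\mathcal M\ni\bar x$, written $f\in\mathrm{PSF}_{\bar x}(\mathcal M)$, when it has these three properties.

- (Smoothness) Near $\bar x$, the set $\mathcal M$ is a $C^2$-manifold on which $f$ is $C^2$.
- (Sharpness) The tangent space $T$ of $\mathcal M$ at $\bar x$ satisfies $T^\perp=\mathrm{par}(\partial f(\bar x))$.
- (Continuity) The restriction of $\partial f$ to $\mathcal M$ is continuous at $\bar x$.

We use continuity only as follows: if $x_j\to\bar x$ in $\mathcal M$, then every $w\in\partial f(\bar x)$ is a limit of vectors $w_j\in\partial f(x_j)$.

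**Theorem II.2 (Finite identification).** *Let the iterates of (3) converge to a saddle point $(x^\star,v^\star)$. Suppose that $R\in\mathrm{PSF}_{x^\star}(\mathcal M_1)$, that $J^*\in\mathrm{PSF}_{v^\star}(\mathcal M_2)$, and that*

$$-L^*v^\star-\nabla F(x^\star)\in\mathrm{ri}\big(\partial R(x^\star)\big),\qquad Lx^\star-\nabla G^*(v^\star)\in\mathrm{ri}\big(\partial J^*(v^\star)\big). \tag{6}$$

*Then $(x_k,v_k)\in\mathcal M_1\times\mathcal M_2$ for all large $k$.*

All we need from partial smoothness is the next lemma. Its conclusions are known [8], [11], [12], and perturbing a subgradient in a normal direction is a familiar use of sharpness. For convex functions it has a direct proof.

**Lemma II.3.** *Let $f\in\mathrm{PSF}_{\bar x}(\mathcal M)$ and $\bar u\in\mathrm{ri}(\partial f(\bar x))$. Put $p(y)=\mathrm{prox}_f(\bar x+\bar u+y)-\bar x$. Then, for $y$ near $0$:*

1. *$\bar x+p(y)\in\mathcal M$;*
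2. *$(\mathrm{Id}+A)p(y)=P_Ty+o(\|y\|)$, for a symmetric matrix $A=P_TAP_T\succeq0$;*
3. *if $f$ is locally polyhedral around $\bar x$, then $p(y)=P_Ty$ and $A=0$.*

*Proof.* Replacing $f$ by $f(\bar x+\cdot)-f(\bar x)-\langle\bar u,\cdot\rangle$, we may assume that $\bar x=\bar u=0$ and $f(0)=\min f=0$. Then $p=\mathrm{prox}_f$, and $\|p(y)\|\le\|y\|$ by non-expansiveness. By sharpness, $C=\partial f(0)$ is a neighbourhood of $0$ in $T^\perp$. Near $0$, the manifold is a graph: it consists of the points $\varphi(t)=t+h(t)$ with $t\in T$, where $h$ is $C^2$, takes values in $T^\perp$, and satisfies $h(0)=0$ and $Dh(0)=0$.

1\) Suppose that $y_j\to0$ and $p_j=p(y_j)\notin\mathcal M$. Put $m_j=\varphi(P_Tp_j)$, so that $m_j\to0$ in $\mathcal M$. The unit vectors $d_j=(p_j-m_j)/\|p_j-m_j\|$ lie in $T^\perp$, and along a subsequence $d_j\to d$. Choose $\varepsilon>0$ with $\varepsilon d\in C$. By continuity, there are $w_j\in\partial f(m_j)$ with $w_j\to\varepsilon d$. Since $y_j-p_j\in\partial f(p_j)$, monotonicity of $\partial f$ gives

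$$0\le\langle y_j-p_j-w_j,\,d_j\rangle\longrightarrow-\varepsilon,$$

a contradiction.

2\) The $C^2$ function $g=f\circ\varphi$ is minimal at $0$. Hence $\nabla g(t)=At+o(\|t\|)$ with $A=\nabla^2g(0)\succeq0$, and we extend $A$ by zero on $T^\perp$. By 1), $p(y)=\varphi(t)$ with $\|t\|\le\|y\|$. This $t$ locally minimizes $g+\frac12\|\varphi(\cdot)-y\|^2$, so

$$\nabla g(t)+t-P_Ty+Dh(t)^*\big(h(t)-P_{T^\perp}y\big)=0.$$

The last term is $o(\|y\|)$, and so is $p(y)-t=h(t)$. The claim follows.

3\) Near $0$, the locally polyhedral function $f$ equals its directional derivative at $0$, which is the support function of $C$. For small $t\in T$ and all $c\in C$ we thus have $f(t)=0=\langle c,t\rangle$, whence $C\subset\partial f(t)$. So for small $y$ we get $y-P_Ty\in C\subset\partial f(P_Ty)$, that is, $p(y)=P_Ty$. Comparison with 2) gives $A=0$. ∎

*Proof of Theorem II.2.* By (6), the argument of each proximity operator in (3) converges to a point $\bar x+\bar u$ as in Lemma II.3, with $(f,\bar x)=(\tau R,x^\star)$ or $(\sigma J^*,v^\star)$. Apply part 1). ∎

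## III. Local Convergence of PD

Write

$$\boldsymbol e_k=(\xi_k,\eta_k)=(x_k-x^\star,\;v_k-v^\star).$$

Let $P_1,P_2$ be the projectors onto the tangent spaces of $\mathcal M_1$ at $x^\star$ and of $\mathcal M_2$ at $v^\star$. Let $A_1,A_2$ be the matrices that Lemma II.3 attaches to $\tau R$ and $\sigma J^*$. When $\nabla F$ and $\nabla G^*$ are differentiable at $x^\star$ and $v^\star$, set

$$H_1=\tau P_1\nabla^2F(x^\star)P_1,\qquad H_2=\sigma P_2\nabla^2G^*(v^\star)P_2,\qquad \bar L=P_2LP_1.$$

The $H_i$ are symmetric, with $0\preceq H_1\preceq\frac{\tau}{\beta_F}\mathrm{Id}$ and $0\preceq H_2\preceq\frac{\sigma}{\beta_G}\mathrm{Id}$. Define the linear map $\boldsymbol M_{\rm PD}:(x,v)\mapsto(x',v')$ by

$$\begin{aligned}(\mathrm{Id}+A_1)x'&=(\mathrm{Id}-H_1)x-\tau\bar L^*v,\\ (\mathrm{Id}+A_2)v'&=(\mathrm{Id}-H_2)v+\sigma\bar L\big((1+\theta)x'-\theta x\big).\end{aligned} \tag{7}$$

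This is the matrix of [2, (3.9)]. A matrix $\boldsymbol M$ is *convergent* if $\boldsymbol M^\infty=\lim_k\boldsymbol M^k$ exists, and $\rho(\cdot)$ denotes the spectral radius.

**Theorem III.1.** *In the setting of Theorem II.2, let $\theta\in]0,1]$, let (5) hold, and let $\nabla F$ and $\nabla G^*$ be differentiable at $x^\star$ and $v^\star$. Then there is a convergent matrix $\boldsymbol M$, which may depend on the run, such that*

$$\boldsymbol e_{k+1}=\boldsymbol M\boldsymbol e_k+o(\|\boldsymbol e_k\|) \tag{8}$$

*and the following claims hold.*

1. *For every $\rho\in\,]\rho(\boldsymbol M-\boldsymbol M^\infty),1[$,*
$$\|(\mathbf{Id}-\boldsymbol M^\infty)\boldsymbol e_k\|=O(\rho^k). \tag{9}$$
2. *If $R,J^*$ are locally polyhedral and $F,G^*$ are locally quadratic (possibly affine) around $x^\star,v^\star$, then for every $\rho\in[\rho(\boldsymbol M-\boldsymbol M^\infty),1[$,*
$$\|\boldsymbol e_k\|=O(\rho^k). \tag{10}$$

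*More precisely, $\boldsymbol M_{\rm PD}$ is convergent and satisfies (8). With $\rho_0=\rho(\boldsymbol M_{\rm PD}-\boldsymbol M_{\rm PD}^\infty)<1$, one of two cases occurs.*

- *(Fast) $\|\boldsymbol e_k\|=O(\rho^k)$ for every $\rho>\rho_0$. One can take $\boldsymbol M=\boldsymbol M_{\rm PD}$, except possibly for the left endpoint in claim 2.*
- *(Slow) $\boldsymbol e_k\neq0$ for all $k$, $(\mathbf{Id}-\boldsymbol M_{\rm PD}^\infty)\boldsymbol e_k=o(\|\boldsymbol e_k\|)$, and $\boldsymbol e_{k+1}=\boldsymbol e_k+o(\|\boldsymbol e_k\|)$. One can take $\boldsymbol M=\mathbf{Id}$. This case does not occur under the hypotheses of claim 2.*

The bounds are written $O(\rho^{k-K})$ for $k\ge K$ in [1], which is equivalent. In the fast case, the theorem controls the whole error and not only its projection. In the slow case (9) is vacuous, and Example IV.1 shows that this cannot be avoided.

We first locate the spectrum. Reduction to a scalar quadratic through Rayleigh quotients is a standard device for Uzawa-type methods on linear systems; see for instance [15].

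**Lemma III.2.** *If $\theta\in]0,1]$ and (5) holds, then $\boldsymbol M_{\rm PD}$ is convergent.*

*Proof.* By the Jordan form, it suffices to show that every eigenvalue $\lambda\ne1$ has $|\lambda|<1$, and that there is no non-trivial Jordan block at $1$.

Let $(x,v)$ be a complex eigenvector with eigenvalue $\lambda$, and put $c=v^*\bar Lx$. Let $a_1,h_1$ be the Rayleigh quotients of $A_1,H_1$ at $x$, and let $a_2,h_2$ be those of $A_2,H_2$ at $v$. A quotient at the zero vector is taken to be $0$. Then $a_i\ge0$ and $0\le h_i<2$. Put $\ell_i(t)=(1+a_i)t-(1-h_i)$. Pairing the two lines of (7) with $x$ and $v$ gives

$$\ell_1(\lambda)\|x\|^2=-\tau\bar c,\qquad \ell_2(\lambda)\|v\|^2=\sigma\big((1+\theta)\lambda-\theta\big)c.$$

If $c=0$, then $\lambda=(1-h_i)/(1+a_i)\in\,]-1,1]$ for some $i$.

If $c\neq0$, multiplying the two equations shows that $\lambda$ is a root of the real quadratic

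$$Q(t)=\ell_1(t)\ell_2(t)+s\big((1+\theta)t-\theta\big),\qquad s=\frac{\tau\sigma|c|^2}{\|x\|^2\|v\|^2}\in\,]0,\kappa^2].$$

Its leading coefficient is at least $1$, and

$$\begin{aligned}Q(0)&=(1-h_1)(1-h_2)-\theta s<1,\\ Q(1)&=(a_1+h_1)(a_2+h_2)+s>0,\\ Q(-1)&=(2+a_1-h_1)(2+a_2-h_2)-(1+2\theta)s>0,\end{aligned}$$

where the last inequality follows from (5). The product of the roots is therefore less than $1$, which gives $|\lambda|<1$ if they are non-real. If they are real, $Q(\pm1)>0$ puts both in the same component of $\mathbb R\setminus\{\pm1\}$, and their product forces this component to be $]-1,1[$.

Finally, let $(x,v)$ be a real fixed vector. By the above $c=0$, so $\langle x,(A_1+H_1)x\rangle=\langle v,(A_2+H_2)v\rangle=0$. Hence $A_1x=H_1x=0$ and $A_2v=H_2v=0$, and then (7) gives $\bar L^*v=0$ and $\bar Lx=0$. Now write (7) for an arbitrary pair $(\xi,\eta)\mapsto(\xi',\eta')$ and pair its lines with $x$ and $v$. This yields $\langle x,\xi'\rangle=\langle x,\xi\rangle$ and $\langle v,\eta'\rangle=\langle v,\eta\rangle$. So the kernel and the range of $\boldsymbol M_{\rm PD}-\mathbf{Id}$ are orthogonal, which excludes a non-trivial Jordan block at $1$. ∎

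The next lemma is a simple case of the Perron-type theorems for difference equations [16]. We prove it by the classical invariant cone argument.

**Lemma III.3.** *Let $\boldsymbol M$ be convergent, and let $(\boldsymbol e_k)$ be any sequence satisfying (8). Then $\rho(\boldsymbol M-\boldsymbol M^\infty)<1$, and either $(\mathbf{Id}-\boldsymbol M^\infty)\boldsymbol e_k=o(\|\boldsymbol e_k\|)$, or $\|\boldsymbol e_k\|=O(\rho^k)$ for every $\rho>\rho(\boldsymbol M-\boldsymbol M^\infty)$.*

*Proof.* Put $\Pi=\boldsymbol M^\infty$ and $N=\boldsymbol M-\Pi$. From $\Pi\boldsymbol M=\boldsymbol M\Pi=\Pi^2=\Pi$ we get $(\mathbf{Id}-\Pi)\boldsymbol M=N(\mathbf{Id}-\Pi)$ and $N^j=\boldsymbol M^j-\Pi\to0$. In particular $\rho(N)<1$.

Fix $r\in\,]\rho(N),1[$. The norm $|w|=\sup_{j\ge0}r^{-j}\|N^jw\|$ satisfies $|Nw|\le r|w|$. Put $p_k=|\Pi\boldsymbol e_k|$ and $q_k=|\boldsymbol e_k-\Pi\boldsymbol e_k|$. By (8), there are $\varepsilon_k\to0$ such that

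$$p_{k+1}\ge p_k-\varepsilon_k(p_k+q_k),\qquad q_{k+1}\le rq_k+\varepsilon_k(p_k+q_k).$$

For each $\delta>0$, the inequality $q_k\le\delta p_k$ passes from $k$ to $k+1$ once $k$ is large, because it implies

$$q_{k+1}-\delta p_{k+1}\le\big(\varepsilon_k(1+\delta)^2-(1-r)\delta\big)p_k\le0.$$

If for every $\delta$ this inequality eventually holds, we have the first alternative. Otherwise there is a $\delta$ with $q_k>\delta p_k$ for all large $k$. Then $|\boldsymbol e_k|\le(1+1/\delta)q_k$ and $q_{k+1}\le(r+o(1))q_k$, so $\|\boldsymbol e_k\|=O(\rho^k)$ for every $\rho>r$. The first alternative does not depend on $r$, so when it fails we may let $r\downarrow\rho(N)$. ∎

*Proof of Theorem III.1.*

**Linearization.** Apply Lemma II.3, part 2), to both proximal steps of (3), and expand the gradients. This gives

$$\begin{aligned}(\mathrm{Id}+A_1)\xi_{k+1}&=P_1\big(\xi_k-\tau\nabla^2F(x^\star)\xi_k-\tau L^*\eta_k\big)+o(\|\boldsymbol e_k\|),\\ (\mathrm{Id}+A_2)\eta_{k+1}&=P_2\big(\eta_k-\sigma\nabla^2G^*(v^\star)\eta_k+\sigma L((1+\theta)\xi_{k+1}-\theta\xi_k)\big)+o(\|\boldsymbol e_k\|).\end{aligned}$$

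The second line uses $\xi_{k+1}=O(\|\boldsymbol e_k\|)$, which follows from the first. By Theorem II.2 the iterates eventually lie on the manifolds, so $\xi_k=P_1\xi_k+o(\|\xi_k\|)$ and $\eta_k=P_2\eta_k+o(\|\eta_k\|)$. The two lines therefore agree with (7) up to $o(\|\boldsymbol e_k\|)$. Thus (8) holds for $\boldsymbol M_{\rm PD}$, which is convergent by Lemma III.2.

**Claim 1.** In the fast case, (9) holds with $\boldsymbol M=\boldsymbol M_{\rm PD}$. Suppose that the fast case fails. Then no $\boldsymbol e_k$ vanishes, since $(x^\star,v^\star)$ is a fixed point of (3). Lemma III.3 gives $(\mathbf{Id}-\boldsymbol M_{\rm PD}^\infty)\boldsymbol e_k=o(\|\boldsymbol e_k\|)$, whence

$$\boldsymbol e_{k+1}-\boldsymbol e_k=(\boldsymbol M_{\rm PD}-\mathbf{Id})(\mathbf{Id}-\boldsymbol M_{\rm PD}^\infty)\boldsymbol e_k+o(\|\boldsymbol e_k\|)=o(\|\boldsymbol e_k\|).$$

This is the slow case, and (8) and (9) hold with $\boldsymbol M=\mathbf{Id}$.

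**Claim 2.** By Lemma II.3, part 3), both proximal expansions are now exact, and $\xi_k=P_1\xi_k$ and $\eta_k=P_2\eta_k$ for large $k$. The gradient expansions are exact too. Hence $\boldsymbol e_{k+1}=\boldsymbol M_{\rm PD}\boldsymbol e_k$ from some index $K$ on. Letting $k\to\infty$ gives $\boldsymbol M_{\rm PD}^\infty\boldsymbol e_K=0$, so

$$\boldsymbol e_k=(\boldsymbol M_{\rm PD}-\boldsymbol M_{\rm PD}^\infty)^{k-K}\boldsymbol e_K.$$

This proves (10) for all $\rho>\rho_0$. It also proves it for $\rho=\rho_0$ if $\boldsymbol M_{\rm PD}$ is diagonalizable over $\mathbb C$.

In the non-diagonalizable case we adjust the matrix to obtain the endpoint. The real and imaginary parts of the eigenvectors of $\boldsymbol M_{\rm PD}$ span a proper invariant subspace $E$. For large $k$, each non-zero component of $\boldsymbol e_k$ in a generalized eigenspace is $\lambda^k$ times a polynomial in $k$ whose leading coefficient is an eigenvector. Hence $\mathrm{dist}(\boldsymbol e_k,E)=O(\|\boldsymbol e_k\|/k)$. Take any $\rho_1\in\,]\rho_0,1[$, and let $\boldsymbol M$ equal $\boldsymbol M_{\rm PD}$ on $E$ and $\rho_1\mathbf{Id}$ on $E^\perp$. This matrix is convergent, satisfies (8), and has $\rho(\boldsymbol M-\boldsymbol M^\infty)=\rho_1$. Since $\|\boldsymbol e_k\|=O(\rho_1^k)$, both (9) and (10) hold for it. ∎

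**Remark III.4.** The slow case is impossible if $\boldsymbol M_{\rm PD}^\infty=0$. It also forces $\|\boldsymbol e_{k+1}\|/\|\boldsymbol e_k\|\to1$. So linear convergence at any rate, obtained for instance from an error bound, implies convergence at every rate $\rho>\rho_0$.

**Remark III.5.** Let $F=G^*=0$, let $R,J^*$ be locally polyhedral, and suppose that $\kappa<1$ and $\bar L\neq0$. A singular value decomposition of $\bar L$ splits (7) into an identity block and one $2\times2$ block for each singular value $\mu>0$. The characteristic polynomial of this block is $(t-1)^2+s((1+\theta)t-\theta)$, with $s=\tau\sigma\mu^2<1$. Its roots are non-real and have modulus $\sqrt{1-\theta s}$. So $\boldsymbol M_{\rm PD}$ is diagonalizable, and (10) holds at the rate found in [2, Lemma 3.8],

$$\rho_0=\sqrt{1-\theta\tau\sigma\mu_{\min}^2},$$

where $\mu_{\min}$ is the least positive singular value of $\bar L$.

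## IV. Counterexamples

This section is not used in the proof. It justifies each difference between Theorem III.1 and the statement in [1].

Throughout, $R=J^*=0$, $\tau=\sigma=1$, $m=1$, and the limit is the origin. Thus $R$ and $J^*$ are polyhedral and partly smooth, and (6) holds. We take $\theta=1$ except in Example IV.5, and (4) holds except in Example IV.4. When $L=0$ we take $G^*(v)=v^2/2$ and $v_0=0$, so that $v_k=0$ and (3) is gradient descent on $F$.

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(s)=\min\{3s^2,\frac14\}$. It is even, $C^2$ and strictly convex. It satisfies $0<\psi'(s)/s\le\frac14$ for $s\ne0$, and $\psi'(s)=s^3$ near $0$.

**Example IV.1 (The slow case occurs).** Let $L=0$ and $F(a,b)=b^2/4+\psi(a+b)$, with $\beta_F=1$. Starting from $(1,0)$, the iterates converge to the unique minimizer $0$. With $s_k=a_k+b_k$, they obey

$$b_{k+1}=\tfrac12b_k-\psi'(s_k),\qquad s_{k+1}=s_k-\tfrac12b_k-2\psi'(s_k).$$

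By induction $b_k\le0<s_k$. For large $k$ it follows that $s_{k+1}\ge s_k(1-2s_k^2)$ and $|b_{k+1}|\ge s_k^3$. So $b_k$ is not $O(\rho^k)$ for any $\rho<1$. In particular, (10) fails if the quadratic hypothesis is deleted.

Here $\boldsymbol M_{\rm PD}=\mathrm{diag}(1,\frac12,0)$ and $(\mathbf{Id}-\boldsymbol M_{\rm PD}^\infty)\boldsymbol e_k=(0,b_k,0)$. Hence (9) fails for $\boldsymbol M_{\rm PD}$.

Moreover, the run is slow, so $b_k=o(a_k)$, and any $\boldsymbol M$ satisfying (8) fixes $(1,0,0)$. If $\boldsymbol M$ is convergent and satisfies (9), it must then fix $(0,1,0)$ as well. Every admissible matrix is thus the identity on the plane containing the iterates.

**Example IV.2 (The endpoint can fail for $\boldsymbol M_{\rm PD}$).** Let $n=1$, $F(x)=x^2/4$, $G^*=0$ and $L=\frac12$. Then (3) reads $x_{k+1}=(x_k-v_k)/2$ and $v_{k+1}=v_k/2$, so $\rho_0=\frac12$. Starting from $(0,1)$ we get $x_k=-k2^{-k}$, which is not $O(\rho_0^k)$.

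**Example IV.3 (Second derivatives are needed).** Let $n=1$, $L=0$ and $x_0=1$, and let the ratios $x_{k+1}/x_k$ alternate between $\frac12$ and $\frac14$. Let $S$ be the odd function that satisfies $S(x_k)=x_{k+1}$, is affine between consecutive $x_k$, and equals $x/2$ for $x\ge1$. Its slopes lie in $]0,1[$, so $F'=\mathrm{Id}-S$ defines a convex $F$ with $\beta_F=1$. Gradient descent on $F$ generates $(x_k)$. No matrix satisfies (8), since (8) would make the ratios converge.

**Example IV.4 (A step-size bound is needed).** Let $n=1$, $L=0$ and $F(x)=x^2-\psi(x)$, so that $\tau=2\beta_F$. Then $x_{k+1}=-(x_k-\psi'(x_k))$. From $x_0=1$ we get $x_k\to0$ and $x_{k+1}/x_k\to-1$. Any matrix satisfying (8) has the eigenvalue $-1$, and so is not convergent.

**Example IV.5 ($\theta=0$ must be excluded).** Let $n=1$, $F=\psi$, $G^*=0$, $L=\frac12$ and $\theta=0$. One step of (3) is

$$x'=x-\psi'(x)-v/2,\qquad v'=v+x'/2.$$

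For the coercive function $V(x,v)=x^2+v^2-xv/2-\psi(x)$, direct expansion gives

$$V(x,v)-V(x',v')=\psi(-x')-\psi(x)-\psi'(x)(-x'-x)\ge0,$$

with equality only if $x'=-x$. The function $V$ is constant along the orbit of any cluster point of a run, so on that orbit $x'=-x$ and $x''=x$. These equations give $4x=2\psi'(x)+x/4$, hence $x=0$ and then $v=0$. Every run therefore converges to $0$. A run that starts elsewhere never reaches $0$, because only $0$ is mapped to $0$.

The linearization step of our proof did not use $\theta>0$, so (8) holds for

$$\boldsymbol M_{\rm PD}=\begin{pmatrix}1&-1/2\\ 1/2&3/4\end{pmatrix}.$$

Its eigenvalues are non-real and have modulus $1$. Any $\boldsymbol M$ satisfying (8) agrees with $\boldsymbol M_{\rm PD}$ at the cluster points of $\boldsymbol e_k/\|\boldsymbol e_k\|$. If $w$ is such a point, so is $\boldsymbol M_{\rm PD}w/\|\boldsymbol M_{\rm PD}w\|$, and these two vectors are linearly independent. Hence $\boldsymbol M=\boldsymbol M_{\rm PD}$, which is not convergent.
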